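# Compact Quadratic Programs for Multivariate Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The multivariate SVM trains a classifier for a measure like the $F_1$-score by solving a quadratic program with one constraint for each of the $2^n$ labelings of the training set. This paper asks how short that program can be made with auxiliary variables. Listing all contingency tables gives size $O(n^2)$. We show that size $n\log^{O(1)}n$ suffices, without any approximation, for a class of measures that includes the $F_\beta$-score, the Jaccard index and the Matthews correlation coefficient. For $F_1$ on balanced samples, the optimal size lies between $\Omega(n\log n)$ and $O(n\log^{5/2}n)$. The result does not extend to all algebraic measures: the Q-mean requires size $\Omega(n^2/\log^2 n)$.

## 1. Introduction

A conventional SVM on $n$ examples is a quadratic program with $O(n)$ constraints. The multivariate SVM of Joachims (2005), which trains for measures like the $F_1$-score, has $2^n$. For error rate the difference is only apparent. Joachims shows that the two programs are then equivalent, so $n$ slack variables replace exponentially many constraints. His argument treats each example separately, and it breaks down for non-linear measures. Can the training problem for the $F_1$-score nevertheless be written in nearly linear size?

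Earlier work copes with the constraints in three ways. The first is to leave them implicit and compute an approximate solution, by cutting planes (Tsochantaridis et al., 2004; Joachims, 2005), smoothing (Zhang et al., 2012) or stochastic gradients (Kar et al., 2014). The second is to change the training objective (e.g. Parambath et al., 2014; Yu & Blaschko, 2015; Bao & Sugiyama, 2020). The third is to rewrite the constraints exactly with auxiliary variables, as an extended formulation (Yannakakis, 1991). Taskar et al. (2003) do this for losses that decompose linearly. For general losses, sorting networks (Goemans, 2015; Kaibel & Pashkovich, 2011) remove the symmetry between examples, but they leave one constraint per contingency table. We know of no earlier exact formulation of subquadratic size for the $F_1$-score.

In this paper we give exact formulations of near-linear size for a broad class of measures. Locally, we split the loss into a bilinear term, a polynomial correction and a tiny remainder. We then build a linear relaxation whose errors on the last two parts are bounded by its error on the first. That error always has a favorable sign, so the relaxation is exact. We also prove that $F_1$ needs more constraints than error rate, and that one standard measure admits almost no compression.

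Several ingredients are borrowed. We use the relaxed sorting networks and face counting of Goemans (2015), dualization as in Martin (1991), ridge decompositions of polynomials (Logan & Shepp, 1975), and the product inequalities of McCormick (1976). Black et al. (2026) show, in a related spirit, that adding a large Minkowski summand can give any polygon a small formulation. Our last lower bound adapts the Galois argument of Heintz and Sieveking (1980).

## 2. Formulations of the Multivariate SVM

Consider examples $(\mathbf x_i,y_i)$, of which $P\ge1$ are positive and $N\ge1$ are negative, with $n=P+N$. A labeling $\bar y'\in\{-1,+1\}^n$ has $a$ true positives, $b$ false positives, $c=P-a$ false negatives and $d=N-b$ true negatives. A contingency table loss is therefore a function $\Delta(a,b)$, normally with $\Delta(P,0)=0$.

**Optimization Problem 1.** (Multivariate SVM) Minimize $\frac12\|\mathbf w\|^2+C\xi$ subject to $z_i=\mathbf w^T\mathbf x_i$ and

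$$\forall \bar y':\quad \xi\ \ge\ \Delta(a,b)+\sum_{i=1}^n (y_i'-y_i)z_i. \tag{1}$$

A *formulation* for $\Delta$ is a finite list of linear equations and inequalities in $\mathbf z$, $\xi$ and auxiliary variables, whose solution set projects exactly onto the set (1). Its coefficients may be arbitrary real numbers. Its *size* is the number of non-zero coefficients, including right-hand sides. A formulation does not depend on the feature vectors, and substituting it for (1) leaves the solution $\mathbf w$ unchanged.

We first recall how to reach size $O(n^2)$. A comparator maps $(x,x')$ to $(\max\{x,x'\},\min\{x,x'\})$. Batcher (1968) gives networks that sort $t$ numbers with $O(t\log^2t)$ comparators, and that merge two sorted lists of total length $t$ with $O(t\log t)$ comparators. To *relax* a network, we require of each comparator only that its outputs $o,o'$ satisfy

$$o+o'=x+x',\qquad o\ge x,\qquad o\ge x'.$$

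**Lemma 1** (after Goemans, 2015). *Consider a relaxed sorting network, or a relaxed merging network with two non-increasing input lists. Let $x_{(1)}\ge\dots\ge x_{(t)}$ be the sorted inputs. For all feasible outputs $o_1,\dots,o_t$ and all weights $\omega_1\ge\dots\ge\omega_t$,*

$$\sum_j\omega_jo_j\ge\sum_j\omega_jx_{(j)}.$$

*Proof.* Put the weight $\omega_j$ on the input wire that carries $x_{(j)}$, breaking ties by position. Run the true network on the weights. At each comparator the larger weight moves to $o$, so the sum of weight times value does not decrease. At the end the weights are sorted. □

Feed the scores of the positive and of the negative examples into two relaxed sorting networks, with outputs $o^+$ and $o^-$. Define

$$f_0=-\xi-2\sum_{y_i=1}z_i,\qquad f_a=f_{a-1}+2o^+_a,\qquad g_0=0,\qquad g_b=g_{b-1}+2o^-_b.$$

**Optimization Problem 2.** (One constraint per table) Minimize $\frac12\|\mathbf w\|^2+C\xi$ subject to $z_i=\mathbf w^T\mathbf x_i$, the relations above, and

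$$\forall\, 0\le a\le P,\ 0\le b\le N:\quad f_a+g_b+\Delta(a,b)\le0. \tag{2}$$

For a fixed table, the right-hand side of (1) is largest when the $a$ highest positives and the $b$ highest negatives are labeled $+1$. By Lemma 1, the prefix sums of $o^\pm$ are at least the corresponding sums of highest scores, and the true outputs attain them all at once. So this is a formulation. Everything except (2) has size $O(n\log^2n)$, and it remains to compress (2).

## 3. Near-Linear Formulations for Non-Linear Measures

Call $\Delta$ *quasi-rational of order $\kappa$* if

$$\Delta(a,b)=\Delta_0+\Delta_1\,\frac{p(a,b)}{q(a,b)}\sqrt{r(a+b)} \tag{3}$$

at every table with $q(a,b)\,r(a+b)\neq0$. Here $\Delta_0,\Delta_1$ are real, and $p,q,r$ are non-zero integer polynomials of degree at most $\kappa$ with coefficients at most $n^\kappa$ in absolute value. We require $r\ge0$ on $\{0,\dots,n\}$. All these quantities may depend on $P$ and $N$. At the remaining tables, $\Delta$ is arbitrary.

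**Theorem 1.** *Every quasi-rational loss of order $\kappa$ has a formulation of size $O_\kappa(n\log^{7/2}n)$. For fixed rational $\beta^2\ge1$, the loss $1-F_\beta$ has a formulation of size $O(n\log^{5/2}n)$.*

The theorem applies to one minus each of the following measures.

**$F_\beta$-Score.** This is $(1+\beta^2)a/(\beta^2P+a+b)$, which has the form (3) with $r=1$ for every rational $\beta^2$.

**Other Rational Measures.** Examples are the Jaccard index $a/(P+b)$, the harmonic mean $2ad/(aN+dP)$ of the two class accuracies, and Cohen's kappa.

**Correlation Measures.** The Matthews correlation coefficient is $(aN-bP)/\sqrt{PN\,r(a+b)}$ with $r(m)=m(n-m)$. The geometric mean of precision and recall is $a/\sqrt{P\,r(a+b)}$ with $r(m)=m$.

## 4. Construction

We cover the tables by squares and compress (2) on each square separately. Fix a square of $L\times L$ tables with lower corner $(a_0,b_0)$, where $L=2^\lambda\ge2$. We use coordinates $k,l\in\{0,\dots,L-1\}$, with $a=a_0+k$ and either $b=b_0+l$ or $b=b_0+L-1-l$. The orientation is chosen in Section 4.4. Put

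$$u=k/L,\qquad v=l/L,\qquad M=k+l,\qquad X=a+b-a_0-b_0 .$$

We write $[\cdot]$ for indicators and $\Omega_t$ for the complex polydisc $|u|,|v|\le t$.

### 4.1. Relaxations and Their Gaps

A *system* is a list of linear equations and inequalities among functions of $(k,l)$, each of which holds at every point of the square. Its size is its total number of terms. A *solution* assigns a number $E(F)$ to each function $F$ in the list, so that the listed relations hold and $E(1)=1$. Evaluation at a point is always a solution. Systems are combined by taking their union, which preserves everything proved about their solutions.

Every system will contain the relations $[k=i]\ge0$, $[k\ge i]=[k\ge i+1]+[k=i]$ and $[k\ge L]=0$, and the same relations for $l$. A solution therefore determines probability distributions for $k$ and for $l$. Let $\pi$ be their monotone coupling, obtained by applying both quantile functions to one uniform random variable. The support of $\pi$ lies on a lattice path $\Gamma$ from $(0,0)$ to $(L-1,L-1)$ with steps $(1,0)$ and $(0,1)$. This path has exactly one point on each diagonal $M=m$. Writing $\pi(F)$ for the expectation of $F$, define

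$$\operatorname{gap}(F)=\pi(F)-E(F).$$

When an identity below contains a function of $k$ alone or of $l$ alone, we expand it in the indicators above. This takes $O(L)$ terms, and the function then has gap zero.

**Lemma 2.** *Suppose that a system of size $s$ contains $\Delta$, and that all its solutions have $\operatorname{gap}(\Delta)\ge0$. Then the constraints (2) on the square can be expressed exactly, with auxiliary variables, in size $O(s)$.*

*Proof.* For fixed $f,g$, consider the linear program of maximizing $E(\Delta)+E(f_a)+E(g_b)$ over all solutions. The objective is at most $\pi(\Delta+f_a+g_b)$, and point evaluations are feasible. The optimal value is thus the maximum of $\Delta+f_a+g_b$ over the square.

By strong duality, this value is at most zero if and only if some dual feasible point has objective at most zero. Since $f$ and $g$ occur only in the primal objective, these conditions are jointly linear in $f$, $g$ and the dual variables. They have size $O(s)$. □

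A *counter* is a function $Z=A(k)+B(l)$, where $A,B$ are non-decreasing, integer-valued and zero at zero. We read $\varphi(Z)$ as shorthand for

$$\varphi(0)+\sum_{j\ge1}(\varphi(j)-\varphi(j-1))\,[Z\ge j].$$

**Lemma 3.** *For a counter with maximum $t$, there is a system of size $O(L+t\log t)$ in which $\operatorname{gap}(\varphi(Z))\ge0$ for every convex $\varphi$, and $\operatorname{gap}(Z^2)=2\operatorname{gap}(AB)\ge0$.*

*Proof.* The indicators $[A\ge j]$ and $[B\ge j]$ form two sorted lists of total length $t$. Each has the form $[k\ge i]$ or $[l\ge i]$. Feed them into a merging network. Every wire then carries a function of $(k,l)$, and the outputs are the functions $[Z\ge j]$. The system consists of the relaxed comparator relations and the identity $Z^2=A^2+B^2+2AB$.

Under $\pi$ the input events are nested, and their probabilities equal their $E$-values. Hence $\pi([Z\ge j])$ is the $j$-th largest of these values. Apply Lemma 1 with $\omega_j=\varphi(j-1)-\varphi(j)$. □

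We always include this system for $Z=M$, so that

$$\gamma:=\operatorname{gap}(kl)\ge0.$$

All other gaps will be bounded by multiples of $\gamma$, with no additive error. Note that $\pi$, $\Gamma$ and $\gamma$ depend on the solution. They appear only in the analysis, never in the system.

### 4.2. Polynomials

Fix $\rho=10^{10}$.

**Lemma 4.** *Let $\Phi=\sum\Phi_{ij}u^iv^j$ have degree at most $D$, where $D\ge3$. Suppose that $\Phi_{11}=1$ and $|\Phi_{ij}|\le2\rho^{2-i-j}$ for all $i,j\ge1$. Then there is a system of size $O(LD^{3/2}\log(LD))$ in which $\operatorname{gap}(\Phi)\ge\gamma/(2L^2)$.*

*Proof.* Let $Q=\lceil2\sqrt D\rceil$. More than half of the pairs in $\{1,\dots,Q\}^2$ are coprime, since the inverse squares of the primes sum to less than $1/2$. So there are fractions $0\le\tau_0<\dots<\tau_D\le1$ with denominators at most $Q$. Consecutive ones differ by at least $1/Q^2\ge1/(9D)$.

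For each such fraction $\tau=t/t'$, apply Lemma 3 to the counter $t'k+tl=t'L(u+\tau v)$, writing its product $AB$ as $tt'\cdot kl$. These systems have total size $O(DQL\log(QL))$. If $|\varphi''|\le K$ on $[0,2]$, then both functions $Kx^2/2\pm\varphi(x)$ are convex. Therefore

$$|\operatorname{gap}(\varphi(u+\tau v))|\le\tfrac K2\operatorname{gap}((u+\tau v)^2)\le K\gamma/L^2. \tag{4}$$

For $3\le m\le D$, interpolate the polynomial $\tau\mapsto(u+\tau v)^m$ at the nodes $\tau_{i\lfloor D/m\rfloor}$, $0\le i\le m$. They are at least $1/(18m)$ apart. Each coefficient of the $i$-th Lagrange polynomial is thus at most $2^m(18m)^m/(i!\,(m-i)!)$ in absolute value. These bounds sum to $(72m)^m/m!\le200^m$. Comparing powers of $\tau$ expresses every monomial of degree $m$ as a combination of the functions $(u+\tau_iv)^m$, with absolute coefficients summing to at most $200^m$.

Applying this to the mixed monomials of $\Phi$ gives an identity

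$$\Phi=\Phi_1(u)+\Phi_2(v)+uv+\sum_{i=0}^D\varphi_i(u+\tau_iv),$$

in which

$$\sum_i\max_{[0,2]}|\varphi_i''|\le\sum_{m\ge3}2\rho^{2-m}\cdot m\cdot200^m\cdot m^22^{m-2}\le\tfrac12 .$$

Add this identity, which has $O(DQL)$ terms. Since $uv=kl/L^2$, the claim follows from (4). □

### 4.3. Remainders

Lemma 4 handles a Taylor polynomial of the loss. To make the formulation exact, we must also bound the gap of the remainder by a multiple of $\gamma$. A factor polynomial in $L$ is affordable, since the remainder decays exponentially in $D$. We first show that a solution nearly determines the binary digits of the points of $\Gamma$.

The *cells* of a tuple $T$ of functions are its non-empty level sets. To *record* $T$ is to add the indicators of its cells and their non-negativity to the system. The *stray weight* $\sigma(T)$ is the sum of $E$ over the cells that $\Gamma$ misses. We use two rules.

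- **(R1)** If $T'$ is a function of $T$, then $\sigma(T')\le\sigma(T)$.
- **(R2)** If $T'$ is a function of $T$ on $\Gamma$, then $\sigma(T,T',T'')\le\sigma(T,T')+\sigma(T,T'')$.

To apply a rule, we record the tuples in its conclusion and write each coarse cell as a sum of fine cells. The cost is linear in the number of fine cells. Rule (R1) holds because $\Gamma$ misses every part of a cell that it misses. For (R2), suppose that $\Gamma$ meets the cells $(t,t')$ and $(t,t'')$. A point of $\Gamma$ in the second cell then has $T'=t'$, so $\Gamma$ meets $(t,t',t'')$. The hypothesis of (R2) always holds for $T=M$.

Let $k_i$, $l_i$ and $X_i$ denote binary digits.

**Lemma 5.** *There is a system of size $O(L\lambda^2)$ in which $\sigma(M,k_i,l_i)\le16\gamma$ for all $i<\lambda$.*

*Proof.* Let $Z=A+B$ be a counter such that $A$ and $B$ have increments at most $2$, and $(M,Z)$ has $O(L)$ cells. Apply Lemma 3 to the counters $Z$, $(2k-A)+l$ and $k+(2l-B)$. Add the identity

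$$MZ=kA+lB+4kl-(2k-A)\,l-k\,(2l-B),$$

which gives $\operatorname{gap}(MZ)\le4\gamma$. Record $(M,Z)$. Add the equations that express $MZ$, $[M\ge m]-[M\ge m+1]$ and $[Z\ge j]-[Z\ge j+1]$ through its cells.

Along $\Gamma$, the counter $Z$ is non-decreasing. For $1\le j\le\max Z$, let $\theta_j+\frac12$ be the first value of $M$ at which $Z\ge j$ on $\Gamma$. Consider

$$Y=\sum_j(M-\theta_j)\big([M>\theta_j]-[Z\ge j]\big).$$

Each term is zero if its two indicators agree, and at least $1/2$ otherwise. So $Y=0$ on $\Gamma$, and $Y\ge1/2$ on every cell of $(M,Z)$ that $\Gamma$ misses. Moreover $Y=\varphi(M)+\psi(Z)-MZ$, where

$$\varphi(m)=\sum_j\max\{m-\theta_j,0\}\qquad\text{and}\qquad\psi(z)=\sum_{j\le z}\theta_j$$

are convex. Evaluating $E(Y)$ cell by cell, and using $\pi(Y)=0$ and Lemma 3, we get

$$\tfrac12\sigma(M,Z)\le E(Y)=\operatorname{gap}(MZ)-\operatorname{gap}(\varphi(M))-\operatorname{gap}(\psi(Z))\le4\gamma .$$

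Apply this bound to

$$Z=\lfloor k/2^i\rfloor+\lfloor l/2^i\rfloor\qquad\text{and}\qquad Z'=2\lfloor k/2^{i+1}\rfloor+\lfloor l/2^i\rfloor .$$

Both are within $2$ of $\lfloor M/2^i\rfloor$, so they have $O(1)$ values per diagonal. Rule (R2) gives $\sigma(M,Z,Z')\le16\gamma$. Since $k_i=Z-Z'$ and $l_i=Z'\bmod2$, rule (R1) gives the claim. Each $i$ costs $O(L\lambda)$. □

**Lemma 6.** *Let $R$ be a quotient of real polynomials in $u,v$ of degree at most $D$, whose denominator has modulus between $1/2$ and $2$ on $\Omega_4$. Let $h$ be any real function of $X$. There is a system of size $O(L\lambda(D+\lambda))$ in which*

$$|\operatorname{gap}(Rh)|\le O(L\lambda)\cdot\sup_{\Omega_4}|R|\cdot\max|h|\cdot\gamma .$$

*Proof.* By scaling, assume $|R|\le1$ on $\Omega_4$ and $|h|\le1$. Include the system of Lemma 5, and record $(M,k_i)$ by (R1). For a tuple $T$, let $e(T)$ be the sum of $|\operatorname{gap}(RI)|$ over the indicators $I$ of its cells. We bound $e(M)$ first and then $e(X)$.

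*Step 1: one diagonal.* Let $I=[M=m]$. Let $k^*$ be the value of $k$ at the point of $\Gamma$ on this diagonal, and put $u^*=k^*/L$. For a function $F$ with $|F|\le I$, add for all $i$ the relations

$$F=Fk_i+F(1-k_i),\qquad \pm Fk_i\le Ik_i,\qquad \pm F(1-k_i)\le I(1-k_i),$$

and add $Fu=\sum_i(2^i/L)\,Fk_i$. The part of the diagonal where $k_i\ne k_i^*$ has weight at most $16\gamma$. Hence $|E(Fk_i)-k_i^*E(F)|\le16\gamma$, and so $|E(Fu)-u^*E(F)|\le16\gamma$. Repeating the construction with $Fu,Fu^2,\dots$ gives

$$|E(Fu^j)-(u^*)^jE(F)|\le16j\gamma\qquad(j\le D). \tag{5}$$

We do this for $F=I$ and for $F=RI$.

Substitute $v=m/L-u$ into the numerator and denominator of $R$, obtaining $\sum p_ju^j$ and $\sum q_ju^j$. Both are bounded by $2$ on the disc $|u|\le2$, so $|p_j|,|q_j|\le2^{1-j}$ by Cauchy's estimate. Add the identity

$$\sum_jq_j\,RIu^j=\sum_jp_j\,Iu^j .$$

Let $R^*$ be the value of $R$ at the point of $\Gamma$. The denominator there has modulus at least $1/2$, so (5) yields $|E(RI)-R^*E(I)|=O(\gamma)$. Also $\pi(RI)=R^*\pi(I)$. Since $M^2\pm I$ are convex sequences in $M$, Lemma 3 gives $|\operatorname{gap}(I)|\le2\gamma$. Thus $|\operatorname{gap}(RI)|=O(\gamma)$. Summing over the diagonals, we have $e(M)=O(L\gamma)$, at cost $O(LD\lambda)$.

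*Step 2: from $M$ to $X$.* The number $X$ is the sum of $k$ and either $l$ or the bitwise complement of $l$. In binary addition, the digit $X_i$ and the next carry are functions of $k_i$, $l_i$ and the current carry. Applying (R2) and (R1) once per digit gives $\sigma(M,X_i)\le16\lambda\gamma$ for $0\le i\le\lambda$.

Now define

$$T_j=\big(\lfloor M/2^j\rfloor,\ X\bmod2^j\big),\qquad 0\le j\le\lambda+1 .$$

Each $T_j$ has at most $2L$ cells. The cells of $T_0$ are those of $M$, and the cells of $T_{\lambda+1}$ are those of $X$. On $2^j$ consecutive points of $\Gamma$, the values of $X$ differ by less than $2^j$. Hence $X$ is a function of $T_j$ on $\Gamma$.

Put $\sigma_j=\max_i\sigma(T_j,X_i)$. Since $T_{j+1}$ is a function of $(T_j,X_j)$, the two rules give

$$\sigma_{j+1}\le\max_i\sigma(T_j,X_j,X_i)\le2\sigma_j .$$

It follows that $\sum_j\sigma_j=O(L\lambda\gamma)$.

For each cell indicator $I$ of $T_j$ or of $(T_j,X_j)$, add $\pm RI\le I$. Add also the equations that express the functions $RI$ for $T_j$ and $T_{j+1}$ as sums of those for $(T_j,X_j)$. A cell of $T_j$ splits into at most two cells of $(T_j,X_j)$, and $\Gamma$ meets at most one of them. A cell that $\Gamma$ misses has $|\operatorname{gap}(RI)|\le E(I)$. The triangle inequality gives

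$$e(T_{j+1})\le e(T_j,X_j)\le e(T_j)+2\sigma_j .$$

Therefore $e(X)=O(L\lambda\gamma)$, at additional cost $O(L\lambda^2)$. Adding the identity $Rh=\sum_xh(x)\,R\,[X=x]$ completes the proof. □

### 4.4. Covering the Contingency Tables

Differentiating (3) gives

$$\partial_a\partial_b\Delta=\frac{\Delta_1\,G(a,b)}{4\,q(a,b)^3\,r(a+b)^{3/2}}, \tag{6}$$

where $G$ is an integer polynomial of degree at most $5\kappa$.

A polynomial $S$ is *flat* on a square if $S(a_0,b_0)\ne0$ and $|S(a,b)/S(a_0,b_0)-1|\le1/20$ for all complex $a,b$ with $|a-a_0|,|b-b_0|\le2\rho L$. A square is *good* if $q$, $r(a+b)$ and $G$ are flat on it. The condition on $G$ is dropped if $G$ is the zero polynomial. In this subsection, constants may depend on $\kappa$.

**Lemma 7.** *On a good square, the constraints (2) can be expressed exactly in size $O(L\log^{5/2}n)$.*

*Proof.* In either orientation, (3) defines a holomorphic function on $\Omega_\rho$. If $\Delta_1G$ is zero, then $\Delta$ is a function of $k$ plus a function of $l$, and Lemma 2 applies directly.

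Otherwise, choose the orientation in which $\partial_u\partial_v\Delta$ is positive. We need only show $\operatorname{gap}(\Delta)\ge0$. So we may drop $\Delta_0$ and rescale until $\partial_u\partial_v\Delta(0,0)=1$. By (6) and flatness,

$$|\partial_u\partial_v\Delta|\le(21/19)^{11/2}<2\quad\text{on }\Omega_\rho .$$

Cauchy's estimate shows that the Taylor polynomial $\Phi$ of $\Delta$, of any degree $D\ge3$, satisfies the hypotheses of Lemma 4.

At the origin, $G$, $q$ and $r$ are non-zero integers of magnitude $n^{O(1)}$. So after rescaling, $|\Delta_1|\le n^{O(1)}$. Consequently $R_1=\Delta_1p/q$ and $h=\sqrt{r(a+b)}$ are bounded by $n^{O(1)}$ on $\Omega_\rho$. Let $\tilde h$ be the Taylor polynomial of $h$ of degree $D$. Like $h$, it is a function of $X$. Write

$$\Delta=\Phi+R_1(h-\tilde h)+R_2,\qquad R_2=R_1\tilde h-\Phi . \tag{7}$$

A holomorphic function bounded by $K$ on $\Omega_\rho$ differs on $\Omega_4$ from its Taylor polynomial by at most

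$$K\sum_{m>D}(m+1)(4/\rho)^m\le K2^{-D}.$$

Hence $h-\tilde h$ and $\Delta-\Phi$ are at most $n^{O(1)}2^{-D}$ on $\Omega_4$. By (7), the same holds for $R_2$.

Both $R_1$ and $R_2$ can be written with denominator $q/q(a_0,b_0)$ and numerator of degree at most $D+\kappa$. Apply Lemma 4 to the first term of (7) and Lemma 6 to the other two, and add the first identity in (7) to the system. Every solution then satisfies

$$\operatorname{gap}(\Delta)\ge\gamma\left(\frac1{2L^2}-n^{O(1)}2^{-D}\right).$$

For a suitable $D=O(\log n)$, this is non-negative. The system has size $O(L\log^{5/2}n)$, and Lemma 2 applies. □

**Lemma 8.** *If a square is divided into $t\times t$ equal subsquares, then all but $O(t)$ of them are good.*

*Proof.* Let $S$ be one of the non-zero polynomials that must be flat, and let $s$ be its degree. Change coordinates so that the corners of the subsquares form $\{0,\dots,t-1\}^2$. For each direction $(1,i)$ with $0\le i\le s$, these corners lie on $O(t)$ parallel lines. The polynomial $S$ vanishes identically on at most $s$ lines. Discard the corners on those lines.

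On every other line, $S$ is a univariate polynomial with at most $s$ complex roots. Discard the corners whose parameter is within a constant $K\ge s$ of a root. Altogether $O(Kt)$ corners are discarded.

At each remaining corner, $S\ne0$ and

$$|(\partial_a+i\,\partial_b)^jS|\le(s/K)^j|S|\qquad(0\le i\le s,\ 1\le j\le s),$$

where $i$ is the integer slope. Inverting a fixed Vandermonde matrix shows that all partial derivatives of positive order are $O(|S|/K)$. For large enough $K$, Taylor's formula shows that $S$ is flat. □

*Proof of Theorem 1.* Let $L_0$ be the largest power of two not exceeding $\min\{P,N\}+1$. Cover the rectangle of tables by $O(n/L_0)$ squares of side $L_0$ that lie inside it, allowing overlaps. Recursively quarter every square that is not good, stopping at single tables. For single tables we keep the constraint (2), and for the other final squares we use Lemma 7.

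By Lemma 8, there are $O(n/L)$ final squares of each side $L$. Their sides therefore sum to $O(n\log n)$, and the total size is $O(n\log^{7/2}n)$.

For $F_\beta$ we have $r=1$, while $q$ and $G$ are multiples of $\beta^2P+a+b$ and $\beta^2P-a+b$. If $\beta\ge1$, these linear forms are at least the $\ell_1$-distances from $(a,b)$ to $(0,0)$ and to $(P,0)$, respectively. So a square of side $L$ is good unless it lies within distance $O(L)$ of one of these two tables. Each initial square then produces $O(1)$ final squares of each side. The sides sum to $O(n)$, and the total size is $O(n\log^{5/2}n)$. □

## 5. Limits of Compression

### 5.1. $F_\beta$ Needs More Constraints than Error Rate

The linear size of the conventional SVM cannot be matched. The proof uses the face counting of Goemans (2015).

**Theorem 2.** *For every $\beta>0$, each formulation for $1-F_\beta$ has at least $\log_2(P!)$ inequalities. For $P=\Omega(n)$, this is $\Omega(n\log n)$.*

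*Proof.* The function $\Delta(a,0)=1-(1+\beta^2)a/(\beta^2P+a)$ is strictly convex. So the numbers $\frac12(\Delta(a-1,0)-\Delta(a,0))$, for $a=1,\dots,P$, are strictly decreasing. Assign them in any order as the scores of the positive examples. Give the negative examples very negative scores, and take the smallest feasible $\xi$.

The tight constraints in (1) are then exactly those that label the $a$ highest positives $+1$ and everything else $-1$, for $a=0,\dots,P$. Different orders give different sets of tight constraints. Hence the polyhedron (1) has at least $P!$ non-empty faces. Their preimages in a formulation are distinct faces, and $m$ inequalities define at most $2^m$ non-empty faces. □

### 5.2. The Q-Mean Needs Nearly Quadratic Size

The square root in (3) may involve only $a+b$. Some restriction of this kind is necessary. The Q-mean (see e.g. Narasimhan et al., 2015) has the loss

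$$\Delta_Q=\sqrt{\tfrac12\big((c/P)^2+(b/N)^2\big)} .$$

We use the following theorem of Rónyai et al. (2001). Given $t$ polynomials of degree at most $D$ in $s$ variables over a field, at most $\binom{s+tD}{s}$ different subsets of them arise as the set of those that vanish at a point.

**Theorem 3.** *For $P=N$, every formulation for $\Delta_Q$ has size $\Omega(n^2/\log^2n)$.*

*Proof.* Let $\boldsymbol\alpha\in\mathbb R^s$ list the non-zero coefficients of a formulation. For a labeling $\bar y'$, minimize $\xi-\sum_i(y'_i-y_i)z_i$ over the formulation. The minimum is the loss of $\bar y'$. It is at least this by (1), and equality is attained when $\mathbf z$ is a large multiple of $\bar y'$.

The objective has integer coefficients. By duality, it is a linear combination of linearly independent constraint rows that are tight at an optimum. There are at most $s$ such rows, and the minimum is the same combination of their right-hand sides. By Cramer's rule, every value of $\Delta_Q$ is therefore a quotient $U(\boldsymbol\alpha)/V(\boldsymbol\alpha)$, where $U,V$ are integer polynomials of degree at most $s$ and $V(\boldsymbol\alpha)\ne0$.

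Let $p_1,\dots,p_t$ be the primes up to $P^2$ that are congruent to $1$ modulo $4$. The prime number theorem for arithmetic progressions gives $t=\Theta(n^2/\log n)$. By Fermat's two-square theorem, each $p_j$ equals $b^2+c^2$ for some table. Hence

$$\delta_j:=\frac{\sqrt{2p_j}}{2P}=\frac{U_j(\boldsymbol\alpha)}{V_j(\boldsymbol\alpha)}$$

for polynomials $U_j,V_j$ as above.

No non-empty product of distinct numbers $2p_j$ is a square. So each of the $2^t$ sign changes $\delta_j\mapsto\pm\delta_j$ defines an automorphism of $\mathbb Q(\delta_1,\dots,\delta_t)$. It extends to an embedding of the finitely generated field $\mathbb Q(\boldsymbol\alpha)$ into $\mathbb C$. At the image $\boldsymbol\alpha'$ of $\boldsymbol\alpha$, we have $V_j(\boldsymbol\alpha')\ne0$ and $U_j(\boldsymbol\alpha')=\pm\delta_jV_j(\boldsymbol\alpha')$. Thus $U_j-\delta_jV_j$ vanishes at $\boldsymbol\alpha'$ exactly when the $j$-th sign is positive.

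All $2^t$ subsets of these polynomials therefore arise, and

$$2^t\le\binom{s+ts}{s}\le\big(3(t+1)\big)^s .$$

This gives $s=\Omega(t/\log t)=\Omega(n^2/\log^2n)$. □

The obstruction is arithmetic, and it disappears under approximation. Lemma 4 applies, after rescaling, to the Taylor polynomials of $\Delta_Q$ on squares where $b$, $c$ and $b^2+c^2$ are flat. The covering of Section 4.4 then gives a formulation of size $n\log^{O(1)}(n/\epsilon)$ for a loss within $\epsilon$ of $\Delta_Q$.

## 6. Conclusions

This paper showed that the multivariate SVM can be written exactly in near-linear size for the $F_\beta$-score, the Matthews correlation coefficient and all other quasi-rational measures of fixed order. For the Q-mean, listing the contingency tables is optimal in size up to logarithmic factors.

The constants in the construction are very large, and we do not claim a faster training method in practice. Three questions remain open. We do not know the right power of $\log n$ for $F_1$. The geometric mean of the two class accuracies is covered by neither Theorem 1 nor Theorem 3. Finally, Theorem 3 counts non-zero coefficients, so it does not exclude a formulation with few but dense constraints.
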